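\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CutP}{\textsc{Cut}^\square}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}

\title{Facets of Cut Polytopes near the Barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
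The facets of the cut polytope of $K_n$ are completely known only for $n\le 8$. We determine, for all $n$ at once and up to finitely many types, the facets that meet the open ball of radius $\sqrt2/4$ around the barycenter. They are the hypermetric facets whose defining vector $b$ satisfies $\sum b_i^4<2\sum b_i^2-1$. This radius is a sharp threshold: every smaller ball meets only finitely many types of facets, and every larger ball meets infinitely many types that are not hypermetric. For an arbitrary graph, a facet whose hyperplane meets the open ball is hypermetric, provided that each coefficient is small compared with the norm of the coefficient vector. The constants in these results are not explicit.
\end{abstract}

\maketitle

\section{Introduction}
Given a graph $G=(V,E)$ with edge weights, \textsc{MaxCut} asks for a bipartition of $V$ that maximizes the total weight of the edges between the two parts. This NP-hard problem \cite{Kar72} amounts to linear optimization over the \emph{cut polytope} $\CutP(G)\subseteq\R^E$, whose vertices are the $0$-$1$-vectors of these edge sets.

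Complete lists of facets have been obtained by restricting the graph. Barahona and Mahjoub \cite{BM86} treated $K_5$-minor-free graphs. Chimani, Juhnke-Kubitzke, Nover and R\"omer \cite{CJNR19} treated $K_{3,3}$-minor-free graphs. They also proposed to study cut polytopes systematically as geometric objects, and they pointed to the facets of $\CutP(K_n)$ for $n\ge9$ as a major open problem. Already for $n=8$ there are $147$ symmetry classes of facets \cite{CR01,DS16}.

The best understood valid inequalities are the \emph{hypermetric} ones. Including their switchings, they read
\begin{equation}\label{eq:hyp}
\sum_{i<j}b_ib_jx_{ij}\le\frac{(\sum_i b_i)^2-1}{4},\qquad b\in\Z^n\text{ with }\sum_i b_i\text{ odd}.
\end{equation}
The triangle and $K_5$-inequalities used in \cite{CJNR19} correspond to $b=(1,1,1)$ and $b=(1,1,1,1,1)$. Hypermetric inequalities describe $\CutP(K_n)$ for $3\le n\le6$, but for no larger $n$, see \cite{DL10}.

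Here we leave $n$ arbitrary and restrict the position of a facet instead. We order the facets by their distance from the barycenter $(\frac12,\dots,\frac12)$. The closest earlier work is by Deza, Laurent and Poljak \cite{DLP92}, see also \cite[Section 31.7]{DL10}. They showed that, among facets with coefficients $0,\pm1$, the hyperplanes of triangle facets are closest to the barycenter, and they conjectured this for all facets. Their conjecture concerns the smallest distance, and we neither use nor address it. Our subject is the whole range of distances up to their first accumulation point. This point turns out to be
$$r_0=\sqrt2/4,$$
the largest radius for which the ball around the barycenter lies in the elliptope, the semidefinite relaxation of $\CutP(K_n)$ \cite{LP95}, for all $n$. For a global comparison of these two bodies by volume, see \cite{ADD26}.

\subsection*{Contribution and organization of this paper}
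Let $\dist(F)$ be the distance from the barycenter to the nearest point of a facet $F$. Call an integer vector $b$ with odd coordinate sum \emph{admissible} if
$$\sum_i b_i^4<2\sum_i b_i^2-1 .$$
Our main result, Theorem~\ref{thm:main}, provides an absolute constant $K$ with the following property. Among the facets of $\CutP(K_n)$ that involve more than $K$ nodes, those with $\dist(F)<r_0$ are exactly the ones defined by \eqref{eq:hyp} with $b$ admissible. The proof uses compactness and gives no value for $K$. We do not know whether there are any exceptions on at most $K$ nodes.

Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:local}, we show that for $r<r_0$ only finitely many types of facets of the polytopes $\CutP(K_n)$ satisfy $\dist(F)\le r$.

Section~\ref{sec:small} contains the main argument and applies to arbitrary graphs. We consider inequalities with uniformly small coefficients whose hyperplane is closer than $r_0$. Such an inequality is close to the square of a real linear form. Its validity forces this form to be nearly integral, and rounding the form yields~$b$.

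In Section~\ref{sec:ball}, we deduce the classification and show that it fails for every radius larger than $r_0$. We then obtain a polynomial membership test for $\CutP(K_n)$ on the closed ball of radius $r_0$. We also extend Edwards' bound for \textsc{MaxCut} to real weights, provided that each weight is small compared with their Euclidean norm.

\section{Preliminaries}\label{sec:prelim}
For background on cut polytopes we refer to \cite{DL10}. We write $|v|$ and $|v|_\infty$ for the Euclidean norm and the maximum norm of a vector, and $\|C\|$ and $\|C\|_\op$ for the Frobenius norm and the operator norm of a matrix. The matrix $C^\circ$ arises from $C$ by setting the diagonal to zero, and $C[S]$ is the principal submatrix on $S$. Let $\Sym_n$ be the space of symmetric $n\times n$ matrices with zero diagonal.

\subsection*{Cut Polytopes}
A \emph{sign vector} $s\in\{\pm1\}^n$ encodes the cut with $x_{ij}=(1-s_is_j)/2$. The substitution $c_{ij}=1-2x_{ij}$ maps $\CutP(K_n)$ onto
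$$P_n=\{\E[ss^T]-I: s\text{ is a random sign vector}\}\subseteq\Sym_n .$$
The point corresponding to $C$ has distance $r_0\|C\|$ from the barycenter. So our ball becomes the unit ball of $\Sym_n$. The \emph{elliptope} is given by $I+C\succeq0$.

A valid inequality for $\CutP(G)$ has the form $s^TAs\le M$, or $\langle A,C\rangle\le M$, where $A\in\Sym_n$ vanishes on the non-edges of $G$. Its hyperplane has distance $r_0M/\|A\|$ from the barycenter. For a facet $F$, this is a lower bound on $\dist(F)$. A \emph{root} is a sign vector attaining equality. The \emph{support} is the set of nodes whose row in $A$ is non-zero.

Two facets of cut polytopes of complete graphs have the same \emph{type} if their inequalities agree up to scaling, renaming nodes, switchings $s_i\mapsto-s_i$, and nodes outside the support. By projection, the inequality of such a facet also defines a facet for the complete graph on its support. Hence a family of facets has finitely many types if and only if its supports have bounded size.

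Inequality \eqref{eq:hyp} now reads $(b\cdot s)^2\ge1$, or $b^T(I+C)b\ge1$. If $b$ has at least two non-zero entries and $N=|b|^2$, its hyperplane has distance
\begin{equation}\label{eq:dist}
r_0\,\frac{N-1}{\sqrt{N^2-\sum_i b_i^4}}
\end{equation}
from the barycenter. This is less than $r_0$ if and only if $b$ is admissible. If $b$ has $u$ entries $\pm1$, then $\sum b_i^4\ge u+4(N-u)$. Thus an admissible $b$ satisfies
\begin{equation}\label{eq:adm}
u>2N/3\qquad\text{and}\qquad |b|_\infty^2<\sqrt{2N}.
\end{equation}

The next lemma is a standard application of Krivine's rounding argument \cite{Kri79}.

\begin{lem}\label{lem:krivine}
Every $C\in\Sym_n$ with $\|C\|_\op\le1/2$ lies in $P_n$. In particular, every point $C$ of a facet of $P_n$ with support $S$ satisfies $\max|c_{ij}|\ge1/(2|S|)$.
\end{lem}
\begin{proof}
The operator norm is submultiplicative under entrywise products. So the matrix $B=(\sin(\pi c_{ij}/2))$ satisfies $\|B\|_\op\le\sinh(\pi/4)<1$. The signs of a centered Gaussian vector with covariance $I+B$ have correlations $\frac2\pi\arcsin b_{ij}=c_{ij}$. For the second claim, $C[S]$ lies on the boundary of $P_{|S|}$, so $\|C[S]\|\ge1/2$.
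\end{proof}

\subsection*{Random Signs}
Let $x$ be a sign vector with independent entries and $\E x=\rho\sigma$, where $\sigma$ is a sign vector and $0\le\rho\le1/3$. For $Q\in\Sym_n$, the standard deviation of $q=a_0+a\cdot x+x^TQx$ satisfies
\begin{equation}\label{eq:var}
\sd(q)^2=(1-\rho^2)|a+2\rho Q\sigma|^2+2(1-\rho^2)^2\|Q\|^2\ge\|Q\|^2 .
\end{equation}
By hypercontractivity, $\E q^4$ is at most an absolute constant times $(\E q^2)^2$, see \cite[Chapter 10]{OD14}. The inequalities of H\"older and Paley--Zygmund then give an absolute constant $c_0\in(0,1)$ with
\begin{equation}\label{eq:hc}
\E|q|\ge c_0\sqrt{\E q^2}\qquad\text{and}\qquad\Prob\big(q\ge\E q+c_0\sd(q)\big)\ge c_0 .
\end{equation}

\section{Facets in the Interior of the Elliptope}\label{sec:local}
In this section, we consider points of bounded norm that stay away from the boundary of the elliptope. We show that their membership in $P_n$ is decided on a bounded number of nodes. We first treat matrices with short rows.

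\begin{lem}\label{lem:rows}
For $R>0$ and $0<\eps<1$ there is $\tau\in(0,1)$ with the following property. Let $C\in\Sym_n$ satisfy $\|C\|\le R$ and $I+C\succeq\eps I$, let all rows of $C$ have norm at most $\tau$, and let $m\in\R^n$ with $|m|_\infty\le\tau$. Then some random sign vector has mean $m$ and covariances $c_{ij}$ for all $i\ne j$.
\end{lem}
\begin{proof}
First let $m=0$. Multiplying by a uniform random sign makes all means vanish, so it suffices to show $C\in P_n$. Suppose there is a sequence of counterexamples whose maximal row norm tends to $0$.

Put $D=C/(1-\eps/2)$. Then $\|D\|\le2R$, and all eigenvalues of $D$ are at least $-1+\eps/2$. Boundedly many eigenvalues have modulus above $\eps/5$. Along a subsequence, their number $k$ is constant and they converge to the entries of a diagonal matrix $\Lambda$ with $I+\Lambda\succ0$. Let the columns of the $n\times k$ matrix $V$ be corresponding orthonormal eigenvectors, and let $V_i$ be its rows. The eigenvalue equation gives $\max_i|V_i|\to0$.

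Choose a smooth, compactly supported probability density on $\R^k$ with second moment matrix $I+\Lambda$. Write it as $W$ times the density of a standard Gaussian vector $Z$. Integration by parts gives $\E\nabla^2W(Z)=\Lambda$. For a uniform sign vector $s$ and $i\ne j$ we have
$$\E\big[s_is_jW(V^Ts)\big]=V_i\,\E\big[\nabla^2W(V^Ts')\big]\,V_j^T,$$
where $s'$ arises from $s$ by replacing $s_i,s_j$ with independent uniform variables on $[-1,1]$. By the central limit theorem, $V^Ts$ converges in law to $Z$. Hence $\E W(V^Ts)\to1$, and the right-hand side equals $(V\Lambda V^T)_{ij}+o(1)|V_i||V_j|$ uniformly in $i,j$.

Note that $\sum|V_i|^2=k$ and $\sum|V_i|^4\to0$. So weighting the sign vectors proportionally to $W(V^Ts)$ gives a point $D'\in P_n$ with $\|D'-V\Lambda V^T\|\to0$. (If $k=0$, take $D'=0$.) Eventually $\|D-D'\|_\op\le\eps/4$. Then $C=(1-\frac\eps2)D'+\frac\eps2D''$ with $\|D''\|_\op\le1/2$. Lemma~\ref{lem:krivine} yields $C\in P_n$, a contradiction.

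For general $m$, put $\tilde c_{ij}=c_{ij}/((1-|m_i|)(1-|m_j|))$. If $\tau$ is small, the first case applies to $\tilde C$ with parameters $2R$ and $\eps/2$. In the resulting centered sign vector, independently replace the $i$-th entry by the sign of $m_i$ with probability $|m_i|$. This gives the required means and covariances.
\end{proof}

We now split off the long rows, in the spirit of the critical index of a linear threshold function \cite{Ser07}.

\begin{prop}\label{prop:local}
For $R>0$ and $0<\eps<1$ there is a number $L$ with the following property. Let $C\in\Sym_n$ satisfy $\|C\|<R$ and $I+C\succ\eps I$. Then there is a set $S$ of at most $L$ nodes such that, for all $C'$ in a neighborhood of $C$,
$$C'\in P_n\iff C'[S]\in P_{|S|}.$$
In particular, every facet containing $C$ has its support in $S$.
\end{prop}
\begin{proof}
Take $\tau$ from Lemma~\ref{lem:rows} for the parameters $R+R^2/\eps$ and $\eps$, and put $\tau'=\tau\eps/(1+R)$. Order the nodes by decreasing row norms $r_1\ge r_2\ge\cdots$. We have $\sum r_i^2<R^2$, and the harmonic series diverges. So there is $p\ge1$, bounded in terms of $R$ and $\eps$, with $p=n$ or $\sqrt p\,r_{p+1}<\tau'$. Let $S=\{1,\dots,p\}$. We may assume $p<n$. The strict inequalities in the hypothesis, and the bound $\tau'/\sqrt p$ on the rows outside $S$, persist for $C'$ near $C$.

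Write
$$I+C'=\begin{pmatrix}\Sigma&B^T\\B&\Sigma'\end{pmatrix},$$
and suppose that $\Sigma=\E[tt^T]$ for a random sign vector $t$ on $S$. The vector $m=B\Sigma^{-1}t$ satisfies $|m|_\infty\le\tau$, $\E[mt^T]=B$ and $\E[mm^T]=B\Sigma^{-1}B^T$.

The Schur complement $D=\Sigma'-B\Sigma^{-1}B^T$ satisfies $D\succeq\eps I$, and its diagonal entries are at most $1$. Hence $I+D^\circ\succeq\eps I$. Moreover, $\|D^\circ\|\le R+R^2/\eps$, and the rows of $D^\circ$ have norm at most $\tau'(1+R/\eps)\le\tau$. Given $t$, choose the remaining signs by Lemma~\ref{lem:rows}, with mean $m$ and covariances $D^\circ$. The combined sign vector has second moment matrix $I+C'$. The reverse implication is clear.

Thus $P_n$ agrees near $C$ with a cylinder over $P_{|S|}$, which proves the last claim.
\end{proof}

Since $\|C\|_\op\le\|C\|$, we obtain the following.

\begin{thm}\label{thm:finite}
For every $r<r_0$, the facets $F$ with $\dist(F)\le r$ of all the polytopes $\CutP(K_n)$ belong to finitely many types.
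\end{thm}

\section{Inequalities with Small Coefficients}\label{sec:small}
Until Theorem~\ref{thm:small}, we consider a sequence of matrices $A\in\Sym_n$, with varying $n$, such that
\begin{equation}\label{eq:seq}
M:=\max_s s^TAs<\|A\|\qquad\text{and}\qquad\max|a_{ij}|=o(\|A\|).
\end{equation}
We suppress the index of the sequence. All asymptotic notation refers to it, and we freely discard finitely many terms. Roots are those of $s^TAs\le M$.

\begin{lem}\label{lem:normal}
After scaling each $A$ by a positive factor, there are $\beta\in\R^n$ and $\eta\in\R$ such that, with $H=A+(\beta\beta^T)^\circ$,
\begin{equation}\label{eq:normal}
M-s^TAs=(\beta\cdot s)^2-h(s),\qquad h(s)=\eta+s^THs ,
\end{equation}
and
$$N:=\sum\beta_i^2=\sum\beta_i^4\to\infty,\qquad H\beta=0,\qquad\|H\|=o(N),\qquad\eta>\frac12-\frac{\|H\|^2}{2N}.$$
\end{lem}
\begin{proof}
Start with $\|A\|=1$. Then $\langle A,A\rangle>M$, so $A\notin P_n$. The entries of $A$ tend to $0$. By Lemma~\ref{lem:krivine} and Proposition~\ref{prop:local}, the smallest eigenvalue of $A$ must therefore tend to $-1$. A corresponding unit eigenvector $w$ satisfies $\|A+ww^T\|\to0$. Looking at the diagonal gives $|w|_\infty\to0$.

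Let $\beta=w+e$ minimize $\|A+(\beta\beta^T)^\circ\|$ subject to $|e|\le1/10$. Then
$$(\sqrt2-2|w|_\infty-|e|)\,|e|\le\|(\beta\beta^T-ww^T)^\circ\|\le2\|A+(ww^T)^\circ\|\to0 .$$
So $|e|\to0$, and the minimizer is an interior point. The gradient $4H\beta$ of $\|H\|^2$ vanishes there. Also $|\beta|\to1$, $|\beta|_\infty\to0$ and $\|H\|\to0$.

Now multiply $A$ by $\sum\beta_i^2/\sum\beta_i^4$, which tends to infinity, and multiply $\beta$ by the square root of this factor. Put $\eta=N-M$. This gives all claims but the last, which follows from $(N-\eta)^2=M^2<\|A\|^2=\|H\|^2+N^2-N$.
\end{proof}

By switching we may assume $\beta\ge0$. Note that $|\beta|_\infty\le N^{1/4}$.

A \emph{test vector} is a random sign vector $x$ with independent entries and $\E x=\rho\sigma$, where $\sigma$ is a root, $0\le\rho\le1/3$ and $|\rho\,\beta\cdot\sigma|\le3$. The choice $\rho=0$ gives the uniform distribution. As $h(\sigma)=(\beta\cdot\sigma)^2$, we have
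\begin{equation}\label{eq:mean}
\E h(x)=(1-\rho^2)\eta+(\rho\,\beta\cdot\sigma)^2 .
\end{equation}
Put $\omega=1+\sd(h(x))$. By \eqref{eq:var}, we have $\|H\|\le\omega$ and
$$\E|Hx|^2=\rho^2|H\sigma|^2+(1-\rho^2)\|H\|^2\le\omega^2 .$$

A \emph{$\gamma$-sample} is a random set $J$ of nodes, independent of $x$, that contains each node $i$ independently with some probability $u_i$, where $|u|\le\gamma+o(1)$. A sign vector is \emph{reachable} if it agrees with $x$ outside $J$.

The inequality $h(x)\le(\beta\cdot x)^2$ says little for typical $x$, since then $|\beta\cdot x|$ is of order $\sqrt N$. The next lemma replaces its right-hand side by a much smaller one.

\begin{lem}\label{lem:transfer}
Let $x$ be a test vector. Let $\delta\in\R^n$ satisfy $|\delta|=O(1)$ and $\beta\cdot\delta=o(\sqrt N)$, and let $f$ be a fixed $2$-periodic Lipschitz function. Suppose there is $c>0$ such that for every fixed $\gamma\in(0,1)$ some $\gamma$-sample satisfies the following with probability $1-o(1)$:
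$$\text{if }|\beta\cdot x|\le c\gamma\sqrt N,\text{ then some reachable $s$ has }(\beta\cdot s)^2\le f(\delta\cdot s).$$
Then $\Prob\big(h(x)>f(\delta\cdot x)+\eps\omega\big)\to0$ for every $\eps>0$.
\end{lem}
\begin{proof}
Put $v=\beta/\sqrt N$, $y=x-\rho\sigma$ and $q=(h(x)-\E h(x))/\omega$. We first show that $v\cdot x$ is asymptotically Gaussian and independent of $(q,\,\delta\cdot x\bmod2)$. We use a differential equation for the characteristic function, as in \cite{Tik80}.

Fix $t_1,t_2$, and let $\Theta=t\,v\cdot y+t_1q+t_2\,\delta\cdot x$ and $\psi(t)=\E e^{\ii\Theta}$. The function $\Theta$ is affine in $x_j$, with slope
$$d_j=tv_j+2t_1(Hx)_j/\omega+t_2\delta_j .$$
Averaging over $x_j$ gives
$$\E[y_je^{\ii\Theta}]=(1-\rho^2)\,\E\big[\ii\sin(d_j)e^{\ii(\Theta-x_jd_j)}\big]=\ii(1-\rho^2)\,\E[d_je^{\ii\Theta}]+O(\E d_j^2).$$
Since $Hv=0$ and $v\cdot\delta\to0$, we have $\sum v_jd_j=t+o(1)$. Moreover $\sum\E d_j^2=O(1)$ and $|v|_\infty\to0$. Hence $\psi'(t)=-(1-\rho^2)t\psi(t)+o(1)$, locally uniformly in $t$, and so
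$$\psi(t)=e^{-(1-\rho^2)t^2/2}\psi(0)+o(1).$$
As $v\cdot x-v\cdot y\to0$, this proves the claim.

Let $X=(h(x)-f(\delta\cdot x))/\omega$, and suppose that $\Prob(X>\eps)\ge p>0$ along a subsequence. We may assume that $\rho$, $1/\omega$, $\E h(x)/\omega\in[-\infty,\infty]$ and the joint law of $(v\cdot x,\,q,\,\delta\cdot x\bmod2)$ converge. By independence in the limit, for small fixed $\gamma$,
$$\liminf\Prob(X>\eps/2,\ |v\cdot x|<c\gamma)\ge pc\gamma/2 .$$
On the other hand, $\Prob(|Hx|>\gamma^{-2/3}\omega)\le\gamma^{4/3}$. So for small $\gamma$ the event
$$X>\eps/2,\qquad|v\cdot x|<c\gamma,\qquad|Hx|\le\gamma^{-2/3}\omega$$
has probability bounded away from $0$.

Fix $x$ in this event. Every reachable $s$ satisfies
$$|h(s)-h(x)|\le4\sum_{i\in J}|(Hx)_i|+4\sum_{i,j\in J}|h_{ij}|,\qquad|\delta\cdot(s-x)|\le2\sum_{i\in J}|\delta_i| .$$
By Cauchy--Schwarz, the expectations of these bounds over $J$ are at most $4|u||Hx|+4|u|^2\|H\|=O(\gamma^{1/3}\omega)$ and $2|u||\delta|=O(\gamma)$, with constants independent of $\gamma$. Let $\gamma$ be small. By Markov's inequality, with probability at least $1/2$ over $J$, every reachable $s$ satisfies $h(s)>f(\delta\cdot s)$. The hypothesis now yields an $s$ with $h(s)>(\beta\cdot s)^2$, contradicting \eqref{eq:normal}.
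\end{proof}

We verify the hypothesis by the following \emph{flipping argument}. Let $U$ be a set of nodes with $\beta_i\le\lambda\le2$ on $U$ and $\sum_{i\in U}\beta_i^2\ge\kappa N$, for a fixed $\kappa>0$. Sample each $i\in U$ with probability $\gamma\beta_i/\sqrt N$. For either sign, consider the sum of $\beta_i$ over all $i\in J$ for which $x_i$ has this sign. It has mean at least $\kappa\gamma\sqrt N/3$ and variance $O(\sqrt N)$. So with probability $1-o(1)$ both sums exceed $\kappa\gamma\sqrt N/4$. If moreover $|\beta\cdot x|\le\kappa\gamma\sqrt N/2$, we flip such entries one at a time until $\beta\cdot s$ changes sign or vanishes. The steps have length at most $2\lambda$, so some reachable $s$ has $|\beta\cdot s|\le\lambda$.

\begin{lem}\label{lem:bounded}
We have $\eta\ge1/2-o(1)$. Every root $\sigma$ and every $\rho\in[0,1/3]$ define a test vector, and $\E h(x)^2=O(1)$ for every test vector.
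\end{lem}
\begin{proof}
Since $\sum\beta_i^4=N$, the flipping argument applies to $U=\{i:\beta_i\le2\}$ with $\kappa=3/4$. Use Lemma~\ref{lem:transfer} with $\delta=0$, $f=4$ and $\eps=c_0/2$. Together with \eqref{eq:hc}, it shows that every test vector eventually satisfies
\begin{equation}\label{eq:five}
\E h(x)+\tfrac{c_0}2\sd(h(x))\le5 .
\end{equation}
For $\rho=0$ this gives $\eta+\frac{c_0}2\|H\|\le5$, while $\eta>1/2-o(1)\|H\|$ by Lemma~\ref{lem:normal}. Thus $\|H\|=O(1)$ and $\eta\ge1/2-o(1)$. By \eqref{eq:mean}, every test vector has $\E h(x)\ge0$, so \eqref{eq:five} bounds $\E h(x)^2$.

If there were roots with $|\beta\cdot\sigma|>9$ along a subsequence, then $\rho=3/|\beta\cdot\sigma|$ would give $\E h(x)\ge9$, contradicting \eqref{eq:five}. So the condition $|\rho\,\beta\cdot\sigma|\le3$ holds automatically.
\end{proof}

By uniform integrability, the conclusion of Lemma~\ref{lem:transfer} can now be stated as
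\begin{equation}\label{eq:L1}
\E\big(h(x)-f(\delta\cdot x)\big)_+\to0 .
\end{equation}
Next we show that $\beta$ is close to a multiple of an integer vector. Let $\varphi(t)$ be the squared distance from $t$ to $2\Z$.

\begin{lem}\label{lem:lattice}
Along a subsequence, there are numbers $\theta$ with $0.6\le\theta\le1+o(1)$ and vectors $b\in\Z^n$ such that $\delta=\beta/\theta-b$ satisfies $|\delta|=O(1)$ and $|\delta|_\infty\le1/2$, and such that every test vector satisfies
$$\E\big(h(x)/\theta^2-\varphi(\beta\cdot x/\theta)\big)_+\to0 .$$
\end{lem}
\begin{proof}
\emph{(a) The scale.} Consider the probability measure with mass $\beta_i^2/N$ at $\beta_i$ for each $i$. It has second moment $1$, so we may assume that it converges weakly. Let $\theta_0\le1$ be the least point in the support of the limit. For fixed $\eps\in(0,1)$, the flipping argument applies to $\{i:|\beta_i-\theta_0|<\eps\}$. By \eqref{eq:L1}, we get $\eta\le(\theta_0+\eps)^2+o(1)$. Hence $\theta_0^2\ge1/2$.

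Let $U=\{i:|\beta_i-\theta_0|<1/100\}$. This set has $\Omega(N)$ elements. Let $\theta\in[0.69,1.01]$ be a median of the $\beta_i$ with $i\in U$. Let $b\ge0$ be an integer vector nearest to $\beta/\theta$, and put $\delta=\beta/\theta-b$. Then $|b|\le2|\beta|/\theta=O(\sqrt N)$. On $U$ we have $b_i=1$ and $|\delta_i|<0.03$. By the choice of $\theta$, there are disjoint sets $U_+,U_-\subseteq U$ of size $\lfloor|U|/2\rfloor$ with $\delta_i\ge0$ on $U_+$ and $\delta_i\le0$ on $U_-$.

\emph{(b) The vector $\delta$ is bounded.} Suppose that $|\delta|\to\infty$ along a subsequence, and let $x$ be uniform. Let $J_0$ be the sample of $U$ from the flipping argument. Independently, let $J_1$ contain each node $i$ with probability $|\delta_i|/|\delta|^{3/2}$. The vector of these probabilities has norm $|\delta|^{-1/2}\to0$, so $J=J_0\cup J_1$ is a $\gamma$-sample. With probability $1-o(1)$, the following hold.
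\begin{itemize}
\item We have $\sum_{i\in J_1}b_i=o(\sqrt N)$. Indeed, the mean is at most $|b||\delta|^{-1/2}$.
\item For either sign, the sum of $|\delta_i|$ over all $i\in J_1$ for which $\delta_ix_i$ has this sign exceeds $1$. Indeed, its mean is $|\delta|^{1/2}/2$, and its variance is at most its mean.
\item For both choices of $U_\pm$ and either sign, at least $\kappa\gamma\sqrt N$ nodes $i\in(J_0\setminus J_1)\cap U_\pm$ have $x_i$ of this sign. Here $\kappa>0$ does not depend on $\gamma$. We call these nodes \emph{spare}.
\end{itemize}

Write $T(s)=\beta\cdot s/\theta=b\cdot s+\delta\cdot s$, and assume $|\beta\cdot x|\le\kappa\gamma\sqrt N/2$. By flipping at most $\kappa\gamma\sqrt N/2$ spare nodes we reach $|T|\le1.03$. Say $T\le0$, the other case being symmetric.

We process the nodes $i\in J_1$ with $\delta_ix_i<0$ one after another. Flipping $i$ raises $\delta\cdot s$ by $2|\delta_i|\le1$. At the same time, we restore $b\cdot s$ by flipping $b_i$ unused spare nodes of the appropriate sign. These can be taken all from $U_+$ or all from $U_-$. With one choice the spare flips do not raise $\delta\cdot s$, and with the other they do not lower it. We start with the former choice and then exchange its nodes one at a time for those of the latter. Each exchange preserves $b\cdot s$ and raises $T$ by at most $0.12$. In total only $o(\sqrt N)$ further spare nodes are needed.

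In the resulting sequence of reachable vectors, $T$ never rises by more than $1$ in one step. Processing $i$ raises $T$ by at least $2|\delta_i|$ overall, so $T$ ends up positive. Hence some reachable $s$ has $|T(s)|\le1/2$, and thus $(\beta\cdot s)^2<0.3$. Apply \eqref{eq:L1} with the constant function $0.3$ and the zero vector in place of $\delta$. This gives $\eta\le0.3+o(1)$, contradicting Lemma~\ref{lem:bounded}. So $|\delta|=O(1)$.

\emph{(c) Adjusting the scale.} Replace $\theta$ by $N/(\beta\cdot b)=\theta+o(1)$. This replaces $\delta$ by its projection onto $\beta^\perp$, which changes each entry by $O(N^{-1/4})$. Boundedly many entries may now have modulus above $1/2$, none of them in $U$. Round these coordinates again. Then $|\delta|_\infty\le1/2$, $|\delta|=O(1)$ and $\beta\cdot\delta=O(N^{1/4})$.

By the triangle inequality in $\ell^2$ and $\ell^4$, we have $\theta^2\sum b_i^2\sim N$ and $\theta^4\sum b_i^4\sim N$. Since $\sum b_i^4\ge\sum b_i^2$, it follows that $\theta\le1+o(1)$. We may assume that $\theta$ converges to some $\theta_1$ and that the parity $e$ of $\sum b_i$ is constant.

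Fix a small $\eps>0$, and remove from $U$ the boundedly many nodes with $|\delta_i|>\eps$. The flipping argument reaches $|T(s)|\le1+\eps$, which implies $T(s)^2\le\varphi(T(s))+4\eps$. Moreover, $T(s)\equiv e+\delta\cdot s\pmod2$ for every sign vector $s$. So \eqref{eq:L1} holds with $f(t)=\theta_1^2\varphi(e+t)+5\eps$. Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{prop}\label{prop:round}
For all but finitely many terms of a sequence satisfying \eqref{eq:seq}, there is $b\in\Z^n$ with odd coordinate sum and at least two non-zero entries such that
\begin{enumerate}[(i)]
\item $|b\cdot\sigma|=1$ for every root $\sigma$;
\item $a_{ij}\ne0$ whenever $i\ne j$ and $b_ib_j\ne0$.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose that no term of some subsequence admits such a vector. Apply Lemma~\ref{lem:lattice} and divide \eqref{eq:normal} by $\theta^2$. Keeping the notation, we have $\beta=b+\delta$ and $\eta\ge1/2-o(1)$. Equation \eqref{eq:mean} still holds, and every test vector satisfies
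\begin{equation}\label{eq:phi}
\E\big(h(x)-\varphi(\beta\cdot x)\big)_+\to0 .
\end{equation}

\emph{(a) Consequences of failure.} Let $b'$ be any integer vector with odd sum such that $\delta'=\beta-b'$ has bounded norm. It has at least two non-zero entries, so it violates (i) or (ii). We claim that in both cases
\begin{equation}\label{eq:half}
|\delta'|^2\ge1/2-o(1).
\end{equation}

If (i) fails, there is a root with $b'\cdot\sigma\ge3$, since $b'\cdot\sigma$ is odd and $-\sigma$ is a root as well. Take the test vector with $\rho=1/(b'\cdot\sigma)$, and put $q=(1+\delta'\cdot x)^2-h(x)$. Since $\varphi(\beta\cdot x)\le(1+\delta'\cdot x)^2$, we have $\E(-q)_+\to0$ by \eqref{eq:phi}. Since $\rho\,\beta\cdot\sigma=1+\rho\,\delta'\cdot\sigma$, equation \eqref{eq:mean} gives
$$\E q=(1-\rho^2)(|\delta'|^2-\eta).$$
This proves \eqref{eq:half}. If $\E q\to0$, then also $\E|q|\to0$. So \eqref{eq:var} and \eqref{eq:hc} show that in this case
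\begin{equation}\label{eq:equality}
|\delta'|^2-\eta\to0\quad\text{implies}\quad\|H-(\delta'\delta'^T)^\circ\|\to0 .
\end{equation}

If (ii) fails at the pair $i,j$, then $h_{ij}=\beta_i\beta_j$. For uniform $x$, \eqref{eq:phi} and $\varphi\le1$ give $\E|1-h(x)|\le1/2+o(1)$. As $\E[(1-h(x))x_ix_j]=-2h_{ij}$, we obtain the first of the two bounds
\begin{equation}\label{eq:nonedge}
|\beta_i\beta_j|\le1/4+o(1),\qquad\delta_i'^2+\delta_j'^2\ge1/2-o(1).
\end{equation}
For the second we may assume $|\delta'_i|,|\delta'_j|\le1$. It then follows from
$$2|\beta_i\beta_j|\ge2(1-|\delta_i'|)(1-|\delta_j'|)=(1-|\delta_i'|-|\delta_j'|)^2+1-\delta_i'^2-\delta_j'^2 .$$
Again \eqref{eq:half} holds.

\emph{(b) The vector $\beta$ is nearly half-integral.} Put $z=\sin^2(\pi t/2)$. Then $\varphi(t)=\frac4{\pi^2}\arcsin^2\sqrt z$ is a power series in $z$ with leading term $4z/\pi^2$, whose coefficients are non-negative and sum to $1$. Hence
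$$\varphi(t)\le z-\Big(1-\frac4{\pi^2}\Big)z(1-z)\le\frac{1-\cos\pi t}2-\frac{1-\cos2\pi t}{14}.$$
Let $\Pi_1=\prod\cos(\pi\delta_i)\ge0$ and $\Pi_2=\prod\cos(2\pi\delta_i)$, and let $e$ be the parity of $\sum b_i$. Taking expectations for uniform $x$ and using \eqref{eq:phi}, we get
\begin{equation}\label{eq:fourier}
(1-\Pi_2)/7\le-(-1)^e\,\Pi_1+o(1).
\end{equation}
Let $\xi_i$ be the distance from $\delta_i$ to $\{0,\pm\frac12\}$, and put $d=\sum\xi_i^2$. As $\cos t\le\exp(-t^2/2)$ for $|t|\le\pi/2$, we have $|\Pi_2|\le\exp(-2\pi^2d)$. We claim that $\Pi_1\to0$, $\Pi_2\to1$ and $d\to0$. For even $e$ this is immediate from \eqref{eq:fourier}.

Let $e$ be odd. Then \eqref{eq:half} applies to $\delta$, so $\Pi_1\le\exp(-\pi^2/4)+o(1)<0.085$. By \eqref{eq:fourier} we get $\Pi_2>0.4$, and thus $d<1/20$. Let $k$ be the number of indices with $|\delta_i|>1/4$. It is even because $\Pi_2>0$. It is positive, since otherwise $d=|\delta|^2$. At each of these indices, $\cos(\pi\delta_i)\le\pi\xi_i$.

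If $k\ge4$, then $\Pi_1\le\pi^4(d/4)^2$. If $k=2$, say with indices $1$ and $2$, then $|\delta|^2=d+\frac12-\xi_1-\xi_2$. So $\xi_1+\xi_2\le d+o(1)$ and $\Pi_1\le\pi^2d^2/4+o(1)$. In both cases $\Pi_1\le7d^2+o(1)\le0.35\,d+o(1)$. On the other hand, $1-\Pi_2\ge1-\exp(-2\pi^2d)\ge10d$. Now \eqref{eq:fourier} forces $d\to0$, and the claim follows.

\emph{(c) The half-integral case.} After renaming nodes and passing to a subsequence, $\delta$ is within $o(1)$ of a fixed vector whose first $k$ entries are $\pm1/2$ and whose other entries vanish. Here $k$ is even since $\Pi_2\to1$, and $k>0$ since $\Pi_1\to0$.

Let $x$ be uniform. Then $\varphi(\beta\cdot x)$ is within $o(1)$ in $L^1$ of $(1\pm x_1\cdots x_k)/2$, which has mean $1/2$. Since $\E h(x)=\eta\ge1/2-o(1)$, it follows from \eqref{eq:phi} that
$$\E|h(x)-\varphi(\beta\cdot x)|\to0\qquad\text{and}\qquad\eta\to1/2 .$$
As $h$ has degree at most two, we must have $k=2$.

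Round each of $\beta_1,\beta_2$ up or down, and keep the other entries of $b$. Exactly two of the four resulting vectors have odd sum, and these two differ in both coordinates. Let $b'$ be either of them, and let $\delta'=\beta-b'$. Then $|\delta'|^2-\eta\to0$ and $|\delta_1'\delta_2'|\to1/4$. Moreover, $\varphi(\beta\cdot x)=\varphi(1+\delta'\cdot x)$ is within $o(1)$ in $L^1$ of $1-(\delta'\cdot x)^2$. Comparing coefficients gives $h_{12}=-\delta_1'\delta_2'+o(1)$. This is incompatible with \eqref{eq:equality}, so $b'$ eventually satisfies (i).

Hence both vectors violate (ii). By the second bound in \eqref{eq:nonedge}, they do so at the pair $1,2$. So both integers adjacent to $\beta_1$ are non-zero, and likewise for $\beta_2$. This gives $|\beta_1\beta_2|\ge1$, contradicting the first bound in \eqref{eq:nonedge}.
\end{proof}

\begin{thm}\label{thm:small}
There is $\eps_0>0$ with the following property. Let $G$ be any graph, and let $a^Tx\le a_0$ define a facet $F$ of $\CutP(G)$. Suppose that $|a|_\infty\le\eps_0|a|$ and that the hyperplane of $F$ has distance less than $r_0$ from the barycenter. Then $F$ is defined by \eqref{eq:hyp} for an admissible vector $b$ supported on a clique of $G$.
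\end{thm}
\begin{proof}
Otherwise there is a sequence of counterexamples satisfying \eqref{eq:seq}. Take $b$ from Proposition~\ref{prop:round}. By (ii), it is supported on a clique, so \eqref{eq:hyp} is a non-trivial valid inequality for $\CutP(G)$. By (i), this inequality is tight on $F$, and so it defines $F$. By \eqref{eq:dist}, the vector $b$ is admissible.
\end{proof}

\section{The Ball of Radius $\sqrt2/4$}\label{sec:ball}
We return to complete graphs. To show that the admissible vectors do occur, we need one more estimate.

\begin{lem}\label{lem:acute}
Let $b\ne\pm b'$ be admissible, with $N=|b|^2\ge5$ and $N'=|b'|^2\ge5$. If $\max(N,N')$ is sufficiently large, then
$$(b\cdot b')^2-\sum b_i^2b_i'^2\le(N-1)(N'-1).$$
\end{lem}
\begin{proof}
We may assume $N\ge N'$ and $b\cdot b'\ge0$. Write $b'=\lambda b+e$ with $e\perp b$ and $0\le\lambda\le1$. As $NN'-(b\cdot b')^2=N|e|^2$, it suffices to show
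$$N|e|^2+\sum b_i^2b_i'^2\ge2N .$$
So assume $|e|^2<2$. Whenever $b_i=\pm1$, we have $|e_i|\ge\min(\lambda,1-\lambda)$. Thus $\min(\lambda,1-\lambda)^2N<3$ by \eqref{eq:adm}. If the minimum were $\lambda$, then $N'<5$. So $d=b'-b$ satisfies $|d|^2=(1-\lambda)^2N+|e|^2<5$.

Since $d$ is non-zero and has even sum, $|d|^2\ge2$. By \eqref{eq:adm}, we get $N|e|^2=N|d|^2-(b\cdot d)^2\ge2N-O(\sqrt N)$. Finally, $b$ and $b'$ differ in at most four entries, so $\sum b_i^2b_i'^2\ge N-O(\sqrt N)$.
\end{proof}

\begin{thm}\label{thm:main}
There is a constant $K$ such that the following holds for all $n$.
\begin{enumerate}[(i)]
\item Let $F$ be a facet of $\CutP(K_n)$ whose support has more than $K$ nodes. If $\dist(F)<r_0$, then $F$ is defined by \eqref{eq:hyp} for an admissible vector $b$.
\item Let $b\in\Z^n$ be admissible with more than $K$ non-zero entries. Then \eqref{eq:hyp} defines a facet $F$ of $\CutP(K_n)$, and $\dist(F)$ equals \eqref{eq:dist}. In particular, $\dist(F)<r_0$.
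\end{enumerate}
\end{thm}
\begin{proof}
(i) Consider a sequence of facets $\langle A,\cdot\rangle\le M$ with $\|A\|=1$ whose support sizes tend to infinity, each containing a point $C$ with $\|C\|<1$. Then $M=\langle A,C\rangle<1$. By Theorem~\ref{thm:small}, it suffices to show that $\max|a_{ij}|\to0$.

By Proposition~\ref{prop:local}, the smallest eigenvalue of $C$ tends to $-1$. As in Lemma~\ref{lem:normal}, there are unit vectors $w$ with $\|C+ww^T\|\to0$ and $|w|_\infty\to0$. So $\max|c_{ij}|\to0$.

Put $C'=\frac34C+\frac14A$. Then $\langle A,C'\rangle>M$, so $C'\notin P_n$. Its principal submatrices of bounded order have norm at most $1/4+o(1)$, so Lemma~\ref{lem:krivine} applies to them. By Proposition~\ref{prop:local}, the norm $\|C'\|$ cannot stay below a constant less than $1$ along any subsequence. But $\|C'\|^2\le1-\frac38(1-M)$. Hence $M\to1$ and $\|A-C\|^2\le2-2M\to0$, as required.

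(ii) Let $K_1\ge5$ be a constant for which (i) holds, and let $N=|b|^2$ be large. The point of the hyperplane of $b$ nearest to the origin is
$$C=-\kappa(bb^T)^\circ,\qquad\kappa=\frac{N-1}{N^2-\sum b_i^4}<\frac1{N-1}.$$
It satisfies $\|C\|<1$, and its entries are $O(N^{-1/2})$ by \eqref{eq:adm}. The ray through $C$ leaves $P_n$ at a point $\lambda C$ with $0<\lambda\le1$. Let $F$ be a facet containing this point. By Lemma~\ref{lem:krivine}, its support has more than $K_1$ nodes. So $F$ is defined by an admissible vector $b'$, and
$$|b'|^2-1=-\lambda\,b'^TCb'=\lambda\kappa\Big((b\cdot b')^2-\sum b_i^2b_i'^2\Big).$$
By Lemma~\ref{lem:acute}, this forces $b'=\pm b$. Hence $b$ defines $F$, we have $\lambda=1$, and $C\in F$.
\end{proof}

Together with Theorem~\ref{thm:finite}, this shows that the values of $\dist(F)$ below $r_0$ form an increasing sequence with limit $r_0$. It also identifies the closest facets with a large support of given odd size.

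\begin{cor}
A facet $F$ of $\CutP(K_n)$ whose support has $k>K$ nodes satisfies $\dist(F)\ge r_0\sqrt{1-1/k}$. Equality holds if and only if $k$ is odd and $F$ is defined by \eqref{eq:hyp} with $b\in\{0,\pm1\}^n$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main}, and use $\sum b_i^4\ge N\ge k$ in \eqref{eq:dist}.
\end{proof}

We now show that the radius in Theorem~\ref{thm:main} cannot be increased.

\begin{thm}\label{thm:sharp}
For every $r>r_0$, the polytopes $\CutP(K_n)$ have infinitely many types of non-hypermetric facets $F$ with $\dist(F)<r$.
\end{thm}
\begin{proof}
We first find $k$, a prime $p$ and a vector $\theta\in\frac1p\Z^k$ such that
\begin{enumerate}[(a)]
\item $\theta\cdot t\notin2\Z$ for all $t\in\{\pm1\}^k$;
\item $|z-q\theta|\ge1$ for all $q\in\Z$ and all $z\in\Z^k$ with odd sum.
\end{enumerate}
Take $2^{k+1}<p<2^{k+2}$ and $\theta=2w/p$, with $w$ uniform in $\{0,\dots,p-1\}^k$. Condition (a) fails with probability at most $2^k/p<1/2$. Condition (b) holds if $p$ divides $q$. For each other residue $q$, the point $q\theta$ is uniform in $\frac1p\Z^k/\Z^k$. It lies within distance $1$ of $\Z^k$ with probability at most the volume of a $k$-dimensional ball of radius $2$. For large $k$ this volume is less than $1/(2p)$, so a suitable $\theta$ exists. We fix it.

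Let $m$ be large and even, and define $\kappa>0$ by $\kappa^2(1-1/m)=1-|\theta|^2/m^2$. Let $I+C$ be the Gram matrix of the following $k+m$ unit vectors in $\R^k\times\R^m$:
$$X_i=(e_i,0),\qquad Y_l=\big(-\theta/m,\ \kappa(e_l-\mathbf 1/m)\big).$$
We have $X_i\cdot Y_l=-\theta_i/m$, and $Y_l\cdot Y_{l'}=-(1+o(1))/m$ for $l\ne l'$. So $\|C\|\to1$ and $\max|c_{ij}|\to0$ as $m\to\infty$. Since $\sum\theta_iX_i+\sum Y_l=0$, a random sign vector $(t,s)$ representing $C$ would satisfy $\theta\cdot t+\sum s_l=0$ almost surely. This contradicts (a), so $C\notin P_{k+m}$.

Next we check that $C$ satisfies all hypermetric inequalities. Let $(z,y)$ be an integer vector with odd sum, and write $\sum y_l=qm+j$ with $|j|\le m/2$. Then
\begin{align*}
\Big|\sum z_iX_i+\sum y_lY_l\Big|^2&=\big|z-q\theta-\tfrac jm\theta\big|^2+\kappa^2\big(|y-q\mathbf 1|^2-\tfrac{j^2}m\big)\\
&\ge\big|z-q\theta-\tfrac jm\theta\big|^2+\kappa^2|j|\big(1-\tfrac{|j|}m\big).
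\end{align*}
If $j=0$, then $z$ has odd sum, and the first term is at least $1$ by (b). If $|j|\ge2$, the second term is at least $1$. If $|j|=1$, the second term equals $1-|\theta|^2/m^2$. In this case the first term is at least $|\theta|^2/m^2$, since $z-q\theta$ is zero or has length at least $1/p\ge2|\theta|/m$.

The segment from $0$ to $C$ leaves $P_{k+m}$ at a point $\lambda C$ with $\lambda<1$. All non-trivial hypermetric inequalities are strict there. So a facet through this point is not hypermetric. Its distance is at most $r_0+o(1)$, and by Lemma~\ref{lem:krivine} the size of its support tends to infinity.
\end{proof}

\subsection*{Algorithmic Consequences}
Theorem~\ref{thm:main} gives a linear description of $\CutP(K_n)$ on the closed ball of radius $r_0$, and this description can be checked efficiently.

\begin{cor}\label{cor:member}
Let $C\in\Sym_n$ with $\|C\|\le1$. Then $C\in P_n$ if and only if $C[S]\in P_{|S|}$ for all sets $S$ of at most $K$ nodes and $b^T(I+C)b\ge1$ for all admissible $b$. For rational $C$, this can be decided in polynomial time.
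\end{cor}
\begin{proof}
If $C\notin P_n$, the segment from $0$ to $C$ leaves $P_n$ inside the open unit ball, through a facet whose inequality $C$ violates. So the first claim follows from Theorem~\ref{thm:main}.

There are polynomially many sets $S$. Suppose that an admissible $b$ is violated. Then $b^TCb<1-N$, where $N=|b|^2<3n/2$ by \eqref{eq:adm}. It follows that $\|NC+bb^T\|^2<2N$. Again by \eqref{eq:adm}, some row $C_i$ with $b_i=\pm1$ satisfies $|NC_i+b_ib|^2<3$. An integer vector at distance less than $\sqrt3$ from a given point differs from a fixed nearest integer vector in at most $11$ entries, and by at most $2$ in each. Trying all $i$ and $N$ leaves polynomially many candidates for $b$.
\end{proof}

Edwards \cite{Edw73} proved that a graph with $m$ edges has a cut with at least $\frac m2+\frac18(\sqrt{8m+1}-1)$ edges, with equality for complete graphs of odd order. We obtain the following analogue for real weights.

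\begin{cor}
Let $G$ be a graph with real edge weights $w$ such that $\alpha:=|w|_\infty\le|w|/(2K)$. Then $G$ has a cut of weight at least
$$\frac12\sum_ew_e+\frac{\sqrt{8|w|^2+\alpha^2}-\alpha}8 .$$
\end{cor}
\begin{proof}
Let $a_{ij}=-w_{ij}$ on edges and $a_{ij}=0$ elsewhere, and let $M=\max_ss^TAs$. The maximum weight of a cut is $\frac12\sum w_e+M/4$, so we have to show $M(M+\alpha)\ge\|A\|^2$. Otherwise, choose $M'>M$ with $M'(M'+\alpha)<\|A\|^2$ and put $C=M'A/\|A\|^2$. Then $C\notin P_n$, and $\mu=\max|c_{ij}|$ satisfies $\|C\|^2+\mu<1$ and $\mu\le1/(2K)$.

By Lemma~\ref{lem:krivine} and Corollary~\ref{cor:member}, some admissible $b$ satisfies $N-1<-b^TCb$, where $N=|b|^2$. As $\sum|b_i|\le N\le\sum b_i^4$, the right-hand side is at most $\mu N(N-1)$ and at most $\|C\|\sqrt{N(N-1)}$. Hence $\mu>1/N$ and $\|C\|^2>1-1/N$, a contradiction.
\end{proof}

\section{Conclusion}
Up to finitely many types, the facets of $\CutP(K_n)$ at distance less than $\sqrt2/4$ from the barycenter form one explicit hypermetric family, and non-hypermetric facets accumulate at this radius. Our argument does not identify the facets with support of at most $K$ nodes.

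\begin{question}
Is every facet of $\CutP(K_n)$ with $\dist(F)<r_0$ hypermetric? Does this hold even when distance is measured to the hyperplane of $F$?
\end{question}

Corollary~\ref{cor:member} and Theorem~\ref{thm:sharp} suggest that the threshold may also be a computational one.

\begin{question}
For fixed $r>r_0$, is it NP-complete to decide membership in $\CutP(K_n)$ for points within distance $r$ of the barycenter?
\end{question}

For $K_5$-minor-free graphs, all facets come from edges and cycles \cite{BM86}. The hyperplane of a cycle inequality of length $k$ has distance $(k-2)/(2\sqrt k)$ from the barycenter. So in this class, the facets meeting a ball of any fixed radius have supports of bounded size.

\begin{question}
For a given graph $H$, what is the supremum of the radii for which the same holds in the class of $H$-minor-free graphs?
\end{question}

\end{document}
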